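\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\blk}{\operatorname{blk}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Sampling-Rate Theorem for Nash Equilibrium Seeking\\ of Linear Systems from Gradient Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how often linear agents must sample the gradients of their costs to reach the Nash equilibrium of a strongly monotone Lipschitz game, when they measure nothing else. The agents are controllable, have scalar outputs as strategies and satisfy standard regulator conditions. They may be unstable, nonminimum phase and disturbed by exosystems. Error bounds are required to be uniform in the number of agents. We compare an entropy $H$ of each agent, which is proportional to the sampling period, with an explicit capacity $\mathcal C(\kappa)\sim4/(3\sqrt3\,\kappa)$ of the games with condition number $\kappa$. If $H>\mathcal C(\kappa)$, every causal rule fails, even a nonlinear, randomized and centralized one. For identical agents in quadratic games, $H<\mathcal C(\kappa)$ is sufficient. For heterogeneous agents in nonlinear games, $H\le1/(2500\kappa)$ is sufficient, whatever the orders of the agents and the disturbance frequencies. The corresponding rule is designed by each agent from its own model and uses one shared random bit per sample. In contrast, the worst-case threshold of decentralized linear time-invariant rules with one controller per agent type is of order $1/\kappa^2$.
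\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, linear systems, external disturbances, sampled-data control, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}

Noncooperative games describe electricity markets, sensor networks and other systems in which each agent has its own cost. In these applications a strategy is the output of a physical plant, and the Nash equilibrium (NE) has to be reached by feedback in the presence of disturbances.

Romano and Pavel \cite{Romano} solved this problem for multi-integrator agents. Cai \textit{et al.} \cite{Cai} posed it for general linear agents in aggregative games, and combined a disturbance observer with proportional-integral feedback of the gradient. Their rule reads the whole state and the gradient continuously, and they list discrete-time information as a topic for further study. Guo and De Persis \cite{Guo} treated the pseudo-gradient of a quadratic game as a regulated error. Later internal-model designs cover nonlinear agents \cite{Li} and data-driven synthesis \cite{Wang}. Small-gain conditions for connecting an equilibrium algorithm to a plant are given in \cite{Belgioioso} for sampled data and in \cite{Wen} for continuous time. These works provide sufficient conditions for particular rules. They do not determine how much gradient information the task requires.

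For a single control loop, such questions are answered by data-rate theorems, which compare the unstable eigenvalues of the plant with the quality of the channel \cite{Nair,Tatikonda,Fu}. In a game, the channel is the game itself: it mixes the errors of all agents through an unknown nonlinear map. Gain-margin theory \cite{KT} describes what linear time-invariant (LTI) controllers can do against an unknown constant gain, and related rate bounds are known for LTI algorithms that track the optimum of a quadratic cost \cite{Wu,Bianchin}. Such bounds need not hold for other controllers, since periodic feedback can enlarge gain margins \cite{KPT}.

There is also an obstacle to good rules. For agents without dynamics, gradient play needs order $\kappa^2$ samples to halve the error, where $\kappa$ is the condition number of the game. Extragradient and optimistic methods \cite{Korpelevich,Popov} need only order $\kappa$ \cite{Azizian,Zhang}. Their analysis relies on evaluating the gradient at two nearby points. An agent with unknown state and disturbances cannot arrange this, because between two samples its output may move by as much as its distance from the NE.

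The objective of this paper is to find the sampling rate needed for NE seeking with disturbance rejection from gradient feedback alone. We consider scalar strategies, the regulator conditions of Assumption \ref{as}, and error bounds uniform in the number of agents. The contributions are as follows.

1) The entropy $H$ of an agent cannot exceed an explicit capacity $\mathcal C(\kappa)$, for any causal rule (Theorem \ref{t1}). For identical agents in quadratic games this threshold is exact (Theorem \ref{t2}).

2) A strategy-updating rule is proposed for heterogeneous agents in nonlinear games. It works whenever $H\le1/(2500\kappa)$ for each agent (Theorem \ref{t3}), which is optimal up to an absolute factor for $\kappa\ge2$. A shared random bit selects one of two nearby points, and only the analysis compares them. To our knowledge this mechanism of acceleration is new.

3) Decentralized LTI rules with one controller per agent type have a worst-case threshold of order $1/\kappa^2$, even when the controllers are designed jointly (Theorem \ref{t4}).

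Section II gives preliminaries, and Section III formulates the problem. Section IV contains the bounds and the rules. Section V presents examples, and Section VI concludes.

\section{Preliminaries}

Notations: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\otimes$ is the Kronecker product. The symbols $\col$ and $\blk$ denote stacked vectors and block diagonal matrices, and $j=\sqrt{-1}$. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. Regions such as $\{|z|>\rho\}$ include $\infty$.

\subsection{Strongly Monotone Games}

Player $i\in\{1,\dots,N\}$ has a strategy $y_i\in\R$ and a cost $J_i(y)$, where $y=\col(y_1,\dots,y_N)$. The pseudo-gradient is $\phi=\col(\nabla_{y_1}J_1,\dots,\nabla_{y_N}J_N)$. Fix $0<\mu<\theta$ and let $\kappa=\theta/\mu$.

\begin{definition}
The class $\mathcal G$ consists of the games such that, for all $y,y'$,
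\[
(\phi(y)-\phi(y'))^T(y-y')\ge\mu\|y-y'\|^2,\qquad \|\phi(y)-\phi(y')\|\le\theta\|y-y'\|.
\]
The subclass $\mathcal G_q$ of quadratic games consists of those with affine $\phi$.
\end{definition}

Each game in $\mathcal G$ has a unique NE $y^*$, and $\phi(y^*)=0$. Every real matrix $M$ with
\begin{equation}\label{M}
M+M^T\ge2\mu I,\qquad\|M\|\le\theta,
\end{equation}
and every $y^*$, define a game in $\mathcal G_q$ with $\phi(y)=M(y-y^*)$. Its cost $J_i$ is obtained by integrating $\phi_i$ in $y_i$.

\subsection{Capacity}

The numerical range of a matrix satisfying \eqref{M} lies in
\[
\Lambda=\{\lambda\in\mathbb C:\re\lambda\ge\mu,\ |\lambda|\le\theta\}.
\]
Let $\psi(w)=\sum_{l\le1}\psi_lw^l$ be the conformal map of $\{|w|>1\}$ onto the complement of $\Lambda$ with $\psi_1<0$. Its coefficients are real, and it extends continuously to $|w|=1$. There is a unique $q\in(0,1)$ with $\psi(1/q)=0$. We call $\mathcal C(\kappa)=\ln(1/q)$ the \emph{capacity}.

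\begin{lemma}\label{lcap}
With $\beta=\arccos(1/\kappa)$ and $p=\pi/(2\pi-\beta)$,
\begin{equation}\label{cap}
\mathcal C(\kappa)=\ln\frac{\sin(p(\pi-\beta))}{\sin(p\beta)}\le\frac12\ln\frac{\kappa+1}{\kappa-1}.
\end{equation}
In particular, $\kappa\,\mathcal C(\kappa)\to4/(3\sqrt3)$ as $\kappa\to\infty$, and $\mathcal C(\kappa)\le1.1/\kappa$ for $\kappa\ge2$.
\end{lemma}

\begin{proof}
The number $q$ is the pseudo-hyperbolic distance between $0$ and $\infty$ in the complement of $\Lambda$. A M\"obius map sending the corners $\theta e^{\pm j\beta}$ to $0$ and $\infty$ takes this complement onto the sector $0<\arg w<2\pi-\beta$, and takes $0,\infty$ to $e^{j(\pi-2\beta)},e^{j\pi}$. The power $w^p$ maps the sector onto a half-plane, which gives the formula. By the Schwarz lemma, replacing $\Lambda$ by its chord can only decrease $q$. For the chord, the Joukowski map gives $q^2=(\kappa-1)/(\kappa+1)$. The last two claims follow from \eqref{cap}.
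\end{proof}

\subsection{Shift-Invariant Subspaces}

Let $Z$ be the forward shift on square-summable sequences $(v_0,v_1,\dots)$ in $\R^n$. Define $X_\infty a=(a,qa,q^2a,\dots)$ for $a\in\R^n$. The following form of a standard fact on model spaces will be used.

\begin{lemma}\label{ldet}
If $V$ is a $d$-dimensional space of finitely supported sequences and $Z^TV\subset V$, then
$\det(X_\infty^TP_V^\perp X_\infty)=q^{2d}(1-q^2)^{-n}$.
\end{lemma}

\begin{proof}
In an orthonormal basis of $V$, let $\mathcal N$ represent $Z^T|_V$ and let $\mathcal E$ represent $v\mapsto v_0$. Then $\mathcal N$ is nilpotent, $\mathcal N^T\mathcal N+\mathcal E^T\mathcal E=I$, and $X_\infty^T|_V=\mathcal E(I-q\mathcal N)^{-1}$. Also $(1-q^2)X_\infty^TX_\infty=I$. Using $\det(I-FF^T)=\det(I-F^TF)$ and $\det(I-q\mathcal N)=1$, we obtain
\begin{align*}
\det\big((1-q^2)X_\infty^TP_V^\perp X_\infty\big)
&=\det\big((I-q\mathcal N)^T(I-q\mathcal N)-(1-q^2)(I-\mathcal N^T\mathcal N)\big)\\
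&=\det\big((qI-\mathcal N)^T(qI-\mathcal N)\big)=q^{2d}.\qedhere
\end{align*}
\end{proof}

\section{Problem Formulation}

Agent $i$ is the linear system
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i+E_i\nu_i,\qquad y_i=C_ix_i+D_i\nu_i,\qquad\dot\nu_i=S_i\nu_i,
\end{equation}
where $y_i\in\R$ is its strategy and $\nu_i$ generates its disturbances. The matrices in \eqref{plant} form the \emph{type} of the agent. The model of \cite{Cai} has matched disturbances, that is, $E_i=B_iU_i$ and $D_i=0$.

The agents know their types and the bounds $\mu,\theta$, but not the game. They do not measure $x_i$, $\nu_i$ or $y_i$. Their only measurements are the gradients
\[
g_{i,k}=\nabla_{y_i}J_i(y(kh)),\qquad g_k=\col(g_{1,k},\dots,g_{N,k}),\qquad k=0,1,\dots,
\]
where $h>0$ is the sampling period. This is the error-feedback version of the problem.

Let $\zeta_i=\col(x_i,\nu_i,y_i^*)$, $\bar S_i=\blk\{S_i,0\}$, $\bar E_i=[E_i\ \ 0]$ and $\bar D_i=[D_i\ \ {-1}]$. Then
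\begin{equation}\label{aug}
\dot\zeta_i=\bar A_i\zeta_i+\begin{bmatrix}B_i\\0\end{bmatrix}u_i,\quad y_i-y_i^*=\bar C_i\zeta_i,\quad
\bar A_i=\begin{bmatrix}A_i&\bar E_i\\0&\bar S_i\end{bmatrix},\quad\bar C_i=[C_i\ \ \bar D_i].
\end{equation}

\begin{assumption}\label{as}
For each type:

1) $(A_i,B_i)$ is controllable and $(A_i,C_i)$ is observable;

2) the regulator equations $\Pi_i\bar S_i=A_i\Pi_i+B_i\Gamma_i+\bar E_i$ and $C_i\Pi_i+\bar D_i=0$ have a solution;

3) no two eigenvalues of $\bar A_i$ differ by a nonzero integer multiple of $2\pi j/h$.
\end{assumption}

For matched disturbances, item 2) only excludes a transmission zero at the origin. No condition is placed on the relative degree or on minimum phase.

Let $R_i$ map $\zeta_i$ onto the observable part of \eqref{aug}, of dimension $n_i$. Write $R_i\bar A_i=A_i^oR_i$, $\bar C_i=c_i^TR_i$ and $\Phi_i=e^{A_i^oh}$. By item 3), $(\Phi_i,c_i^T)$ is observable. The eigenvalues $\lambda_{i1},\dots,\lambda_{in_i}$ of $A_i^o$ are the \emph{modes} of the agent. Zero is always a mode, because $y_i^*$ is unknown. For $\alpha\ge0$, the \emph{entropy} of the agent is
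\begin{equation}\label{H}
H_i(\alpha)=h\sum_{l=1}^{n_i}\max\{\re\lambda_{il}+\alpha,0\}\ \ge\ \alpha h.
\end{equation}

A \emph{rule} specifies the inputs on $[kh,(k+1)h)$ as measurable functions of $g_0,\dots,g_k$ and a random seed. The game and the initial state do not depend on the seed. A rule is \emph{decentralized} if $u_i$ uses only agent $i$'s gradients and the seed. It is \emph{local} if, in addition, the controller of agent $i$ is computed from its own type and $\mu,\theta,\alpha,h$.

\begin{definition}\label{ach}
A rate $\alpha>0$ is \emph{achievable} for a finite set of types and a class of games if there is a constant $K$ with the following property. For every $N$ and every network of $N$ agents of these types, some rule ensures
\begin{equation}\label{goal}
\E\|y(t)-y^*\|^2\le Ke^{-2\alpha t}\sum_{i=1}^N\|\zeta_i(0)\|^2,\qquad t\ge0,
\end{equation}
for all games in the class and all initial states.
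\end{definition}

\begin{remark}
The constant $K$ must not depend on $N$. This requirement is essential for Theorem \ref{t1}, which does not exclude rules that identify the game during a transient that grows with $N$. The games constructed in that theorem need not be aggregative. The rules below apply, in particular, to the aggregative games in the respective classes.
\end{remark}

\section{Main Results}

In this section, we first prove a bound for all rules and attain it in quadratic games. We then design a rule for nonlinear games and compare it with time-invariant rules. Throughout, $\rho=e^{-\alpha h}$ and $\tilde y_k=y(kh)-y^*$. The index $i$ is dropped when only one type is involved.

\subsection{A Bound for All Strategy-Updating Rules}

\begin{theorem}\label{t1}
Under Assumption \ref{as}, if $\alpha>0$ is achievable in $\mathcal G_q$, then $H_i(\alpha)\le\mathcal C(\kappa)$ for every type. The same therefore holds for $\mathcal G$.
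\end{theorem}

The proof uses chain matrices and random rotations, as in oracle lower bounds \cite{Nemirovski,Chewi}. It follows the volume of the remaining uncertainty, which produces the sum over all modes in \eqref{H}.

\begin{proof}
Consider $N$ agents of one type, with $\phi(y)=M(y-y^*)$. Restrict the initial states $R\zeta_i(0)$ to the invariant subspace of $\Phi$ for the eigenvalues of modulus greater than $\rho$. Denote the restricted observable pair again by $(\Phi,c^T)$ and its dimension by $n$, so that $|\det\Phi|=\rho^ne^{H(\alpha)}$. Let the rows of $X\in\R^{N\times n}$ be these initial states. Every $X$ is realized by some data with $\sum_i\|\zeta_i(0)\|^2$ at most a fixed multiple of $\|X\|_F^2$. By linearity,
\[
\tilde y_k=f_k+Xa_k,\qquad a_k=(\Phi^T)^kc,
\]
where the forced response $f_k$ depends only on $g_0,\dots,g_{k-1}$ and the seed. Thus \eqref{goal} gives
\begin{equation}\label{up}
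\E\|f_k+Xa_k\|^2\le K'\rho^{2k}\|X\|_F^2,
\end{equation}
with $K'$ independent of $N,M,X,k$. Fix $k$. There are three steps.

1) Chain game: Let $T$ be the infinite Toeplitz matrix with entries $T_{ab}=\psi_{a-b}$, $a,b\ge0$, where $\psi_l=0$ for $l>1$. Let $T_\ell$ be its leading $\ell\times\ell$ block. Both are compressions of multiplication by $\psi$ on $L^2$ of the unit circle. The boundary values of $\psi$ lie in $\Lambda$, so both satisfy \eqref{M}.

Let $e_0$ be the first coordinate vector and $x^\infty=(1,q,q^2,\dots)$. Since $\psi(1/q)=0$, we have $Tx^\infty=-(\psi_1/q)e_0$. Put $x^\ell=-(\psi_1/q)T_\ell^{-1}e_0$. Then $x^\ell\to x^\infty$ as $\ell\to\infty$, because $\|T_\ell^{-1}\|\le1/\mu$ and the tail of $x^\infty$ tends to zero.

Call a sequence $(\bar v_l)$ \emph{admissible} if
\begin{equation}\label{span}
V_0=e_0\otimes\R^n,\qquad\bar v_l\in V_l,\qquad V_{l+1}=V_l+\spn\{(T\otimes I_n)\bar v_l\}.
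\end{equation}
We have $T\otimes I_n=\psi_1Z+\sum_{l\ge0}\psi_{-l}(Z^T)^l$. By induction, $V_l$ is invariant under $Z^T$, is supported on the indices $0,\dots,l$, and satisfies $V_{l+1}=V_l+\spn\{Z\bar v_l\}$. In particular, up to index $k+n$ we may use $T_\ell$ in \eqref{span} whenever $\ell>k+n$.

The space $V=V_{k+n}$ contains $\bar v_k,\dots,\bar v_{k+n-1}$ and has dimension at most $k+2n$. Let $\mathcal O=[a_0,\dots,a_{n-1}]$, which is invertible. Lemma \ref{ldet} and the arithmetic-geometric mean inequality give
\begin{align}
\sum_{l=k}^{k+n-1}\|\bar v_l+X_\infty a_l\|^2&\ge\|P_V^\perp X_\infty(\Phi^T)^k\mathcal O\|_F^2\notag\\
&\ge n\big(q^{k+2n}|\det\Phi|^k|\det\mathcal O|\big)^{2/n}
=K_0\rho^{2k}e^{2k(H(\alpha)-\mathcal C(\kappa))/n}=:\Delta_k,\label{low}
\end{align}
where $K_0>0$ does not depend on $k$. Choose $\ell>k+n$ so large that $\|x^\ell\|^2\le2/(1-q^2)$ and that the left side of \eqref{low} stays above $\Delta_k/4$ when $X_\infty$ is replaced by $x^\ell\otimes I_n$. By the triangle inequality, one $\ell$ works for all admissible sequences.

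2) Random rotation: Let $N=\ell m$ with $m\ge8n\ell(k+n)$, and let $J:\R^n\to\R^m$ be the inclusion. Put $M_0=T_\ell\otimes I_m$ and $X_0=x^\ell\otimes J$. Run the rule with $M=OM_0O^T$ and $X=OX_0$, where $O$ is a uniformly random orthogonal matrix independent of the seed. With $v_l=O^Tf_l$, the measurements are $g_l=OM_0(v_l+X_0a_l)$. The columns of $M_0X_0$ lie in $\mathcal V_0=e_0\otimes J\R^n$.

We construct independent standard Gaussian vectors $\gamma_0,\dots,\gamma_{k+n-1}\in\R^N$ such that
\begin{equation}\label{gauss}
v_l\in\mathcal V_l+\spn\{\gamma_l\},\qquad\mathcal V_{l+1}=\mathcal V_l+\spn\{\gamma_l,M_0v_l\}.
\end{equation}
Let $\mathcal F_l$ be generated by the seed, the earlier $v$'s and $\gamma$'s, and the restriction of $O$ to $\mathcal V_l$. Suppose inductively that, given $\mathcal F_l$, the matrix $O$ is uniform among orthogonal matrices with that restriction. The vectors $g_0,\dots,g_{l-1}$ and $f_l$ are $\mathcal F_l$-measurable. Choose an $\mathcal F_l$-measurable unit vector $w\perp O\mathcal V_l$ with $f_l\in O\mathcal V_l+\spn\{w\}$. Then $O^Tw$ is conditionally uniform on the unit sphere of $\mathcal V_l^\perp$. Multiply it by an independent chi variable with $\dim\mathcal V_l^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal V_l$. The result $\gamma_l$ is standard Gaussian, is independent of $\mathcal F_l$, and satisfies \eqref{gauss}. Revealing $O^Tw$ and then $OM_0v_l$ only fixes $O$ on $\mathcal V_{l+1}$, so the induction continues.

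3) Removal of the Gaussian directions: View each $\gamma_l$ as an $\ell\times m$ matrix, and let $\mathcal Y\subset\R^m$ be the span of all their rows. This is a uniformly random subspace of dimension $\ell(k+n)$. Hence $\E\|P_{\mathcal Y}J\|_F^2\le1/8$, and $\|P_{\mathcal Y}J\|\le1/2$ with probability at least $1/2$. On this event define
\[
\Omega=I_\ell\otimes\big((J^TP_{\mathcal Y}^\perp J)^{-1}J^TP_{\mathcal Y}^\perp\big).
\]
Then $\|\Omega\|\le2$, $\Omega\gamma_l=0$, $\Omega\mathcal V_0=V_0$, $\Omega X_0=x^\ell\otimes I_n$ and $\Omega M_0=(T_\ell\otimes I_n)\Omega$. By \eqref{gauss}, the vectors $\Omega v_l$ form an admissible sequence. Step 1) now gives
\[
\E\sum_{l=k}^{k+n-1}\|f_l+Xa_l\|^2\ge\frac12\cdot\frac14\cdot\frac{\Delta_k}{4}.
\]
Averaging \eqref{up} over $O$ bounds the same sum by $2n^2K'\rho^{2k}/(1-q^2)$. Since $k$ is arbitrary, $H(\alpha)\le\mathcal C(\kappa)$.
\end{proof}

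\subsection{Strategy-Updating Rule for Quadratic Games}

All our rules share an inner loop, which is a generalized hold \cite{Kabamba}. Each agent runs a copy $\hat\zeta=\col(\hat x,\hat v)$ of \eqref{aug}, started at zero and driven by its own input. After reading its gradient at time $kh$, it chooses a \emph{correction} $d_k\in\R^n$ and an \emph{offset} $r_{k+1}\in\R$. It adds $R^\dagger d_k$ to $\hat\zeta$, where $R^\dagger$ is a right inverse of $R$. It then applies $u=\Gamma\hat v+\tilde u$. By the regulator equations, $\tilde x=\hat x-\Pi\hat v$ satisfies
\[
\dot{\tilde x}=A\tilde x+B\tilde u,\qquad\bar C\hat\zeta=C\tilde x.
\]
The agent takes the minimum-energy $\tilde u$ that brings $\tilde x$ to $C^Tr_{k+1}/\|C\|^2$ at time $(k+1)h$.

\begin{lemma}\label{lred}
Under Assumption \ref{as}, let $\xi_{i,k}=R_i(\zeta_i-\hat\zeta_i)$ just before the correction at time $kh$, and let $r_{i,0}=0$. Then
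\begin{equation}\label{disc}
\tilde y_{i,k}=c_i^T\xi_{i,k}+r_{i,k},\qquad\xi_{i,k+1}=\Phi_i(\xi_{i,k}-d_{i,k}).
\end{equation}
On $[kh,(k+1)h]$, the error $|y_i(t)-y_i^*|$ is at most $K_i(\|\xi_{i,k}\|+\|d_{i,k}\|+|r_{i,k}|+|r_{i,k+1}|)$, where $K_i$ depends only on the type and $h$.
\end{lemma}

\begin{proof}
Between samples, $\xi=R(\zeta-\hat\zeta)$ obeys $\dot\xi=A^o\xi$, and $y-y^*=c^T\xi+C\tilde x$. This gives \eqref{disc}. On each interval, $\tilde x$ is a fixed linear function of $(r_k,d_k,r_{k+1})$, which gives the bound.
\end{proof}

It therefore suffices to make $\xi$, $d$ and $r$ decay as $\rho^k$. If $e^{St}$ is bounded, as in \cite{Cai}, this also keeps $\hat v$ and $u$ bounded, and then $x$ is bounded by observability.

For identical agents, choose $L$ such that $\Phi-\Phi Lc^T$ is nilpotent. The strategy-updating rule is
\begin{equation}\label{rule1}
e_{i,k}=g_{i,k}/\mu-r_{i,k},\qquad d_{i,k}=Le_{i,k},\qquad r_i=Q(z)e_i,
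\end{equation}
where $Q$ is a real polynomial in $z^{-1}$ without constant term. It is chosen by the conformal mapping method of \cite{KT}.

\begin{theorem}\label{t2}
Under Assumption \ref{as}, let all agents have the same type, and let $\alpha>0$ satisfy $H(\alpha)<\mathcal C(\kappa)$. Then $\alpha$ is achievable in $\mathcal G_q$ by a local deterministic rule of the form \eqref{rule1}. Consequently, some positive rate is achievable for this type in $\mathcal G_q$ if and only if
\[
h\sum_l\max\{\re\lambda_l,0\}<\mathcal C(\kappa).
\]
\end{theorem}

\begin{proof}
Put $\Delta=M/\mu-I$ and $m(z)=z^{-n}\det(zI-\Phi)$. Let $w$ stack the $z$-transforms of the free responses $c^T\Phi^k\xi_{i,0}$. By \eqref{disc} and \eqref{rule1}, $e_{i,k}=c^T\xi_{i,k}+(\Delta\tilde y_k)_i$. Since $1+c^T(zI-\Phi)^{-1}\Phi L=1/m$, the transforms satisfy $e=m(w+\Delta\tilde y)$. Also $(I+\Delta)\tilde y=(1+Q)e$. Hence
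\begin{equation}\label{loop}
(I+Y\Delta)\tilde y=(1+Q)mw,\qquad Y=1-(1+Q)m.
\end{equation}
The right side is a polynomial in $z^{-1}$. Its coefficients are bounded by a constant times $\|\xi_0\|$, where $\xi_0=\col(\xi_{1,0},\dots,\xi_{N,0})$.

Choose $\alpha'>\alpha$ with $\sigma=qe^{H(\alpha')}<1$, and put $\rho'=e^{-\alpha'h}$. Let $\mathcal B$ be the Blaschke product of $\{|z|>\rho'\}$ whose zeros are the eigenvalues of $\Phi$ in that region, normalized by $\mathcal B(\infty)=e^{-H(\alpha')}$. Define
\[
f=\frac{q-\sigma\mathcal B}{1-q\sigma\mathcal B},\qquad\eta=\psi(1/f),\qquad Y_*=\frac{\mu}{\mu-\eta}.
\]
On $\{|z|>\rho'\}$ we have $|f|<1$, so $\eta$ omits $\Lambda$ and $Y_*$ is analytic. Moreover, $\eta(\infty)=\infty$, and $\eta$ vanishes at the zeros of $m$ in this region with their multiplicities. Thus $Q_*=(1-Y_*)/m-1$ is analytic there, has real Laurent coefficients and vanishes at $\infty$.

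For $\lambda\in\Lambda$, the function $1+Y_*(\lambda/\mu-1)=(\lambda-\eta)/(\mu-\eta)$ has no zero. Let $Q$ be a sufficiently long truncation of the Laurent series of $Q_*$. By compactness, there is $\delta>0$ such that
\[
|1+Y(z)(\lambda/\mu-1)|\ge\delta\qquad\text{for all }|z|\ge\rho,\ \lambda\in\Lambda.
\]
The numerical range of $M$ lies in $\Lambda$, so $\|(I+Y\Delta)^{-1}\|\le1/\delta$ on $\{|z|\ge\rho\}$, for every $N$. Cauchy's estimate in \eqref{loop} gives $\|\tilde y_k\|\le K\rho^k\|\xi_0\|$. The signals $\xi,d,r$ are finite impulse responses to $\Delta\tilde y$ and $\xi_0$, so Lemma \ref{lred} yields \eqref{goal}. The last claim follows from Theorem \ref{t1}, since $H$ is continuous and strictly increasing.
\end{proof}

\subsection{Strategy-Updating Rule for Nonlinear Games}

The preceding design needs a linear game and a common type. We now remove both restrictions. Let $b_i=\Phi_i^{-T}c_i$. The next lemma turns small entropy into small observer gains, in the spirit of \cite{Fu}.

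\begin{lemma}\label{lW}
Under Assumption \ref{as}, if $e^{2H(\alpha)}-1<\varepsilon$, then there is $W>0$ such that, with $\bar W=W+cc^T$,
\begin{equation}\label{W}
\Phi^TW\Phi\le\rho^2\bar W,\qquad c^TW^{-1}c\le\varepsilon,\qquad b^TW^{-1}b\le\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\alpha'>\alpha$ such that $H'=H(\alpha')$ satisfies $e^{2H'}-1<\varepsilon$ and no eigenvalue of $\Phi$ has modulus $\rho'=e^{-\alpha'h}$. In suitable coordinates $\Phi=\blk\{\Phi_u,\Phi_s\}$, with eigenvalues outside and inside the circle of radius $\rho'$, respectively. Split $c$ and $b$ accordingly. By observability,
\[
W_u=\sum_{k\ge1}\rho'^{2k}(\Phi_u^{-k})^Tc_uc_u^T\Phi_u^{-k}>0,\qquad\Phi_u^TW_u\Phi_u=\rho'^2(W_u+c_uc_u^T).
\]
Taking determinants gives $c_u^TW_u^{-1}c_u=e^{2H'}-1$. By \eqref{H}, $\rho'^{-2}\le e^{2H'}$, so
\[
b_u^TW_u^{-1}b_u=\rho'^{-2}c_u^T(W_u+c_uc_u^T)^{-1}c_u=\rho'^{-2}(1-e^{-2H'})\le e^{2H'}-1.
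\]
Let $W_s>0$ solve $\Phi_s^TW_s\Phi_s=\rho'^2(W_s-I)$, and put $W=\blk\{(1-\delta)W_u,K_sW_s\}$. Since $(1-\delta)(c_u^T\xi_u)^2\le(c^T\xi)^2+(c_s^T\xi_s)^2/\delta$, the first inequality in \eqref{W} holds for $K_s\ge\|c_s\|^2/\delta$. The other two hold for small $\delta>0$ and large $K_s$.
\end{proof}

Set
\[
\tau=\frac1{20\theta},\qquad\gamma=\frac2\mu,\qquad\varepsilon=\frac1{1000\kappa},
\]
and let each agent compute $\bar W_i$ from Lemma \ref{lW}. Let $s_1,s_2,\dots\in\{0,1\}$ be independent fair bits, common to all agents. Starting from $d_{i,0}=0$ and $p_{i,1}=0$, the strategy-updating rule for $k\ge1$ is
\begin{equation}\label{rule2}
\begin{aligned}
r_{i,k}&=s_kp_{i,k}+(2s_k-1)\tau g_{i,k-1},\\
d_{i,k}&=\gamma\bar W_i^{-1}(c_i-s_kb_i)(g_{i,k}-s_kg_{i,k-1}),\\
p_{i,k+1}&=r_{i,k}+c_i^Td_{i,k}.
\end{aligned}
\end{equation}
By \eqref{disc},
\begin{equation}\label{prev}
\tilde y_{i,k-1}=b_i^T\xi_{i,k}+p_{i,k},
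\end{equation}
so $p_{i,k}$ is the agent's current estimate of its previous error. If $s_k=0$, the agent aims at a descent step from the estimated NE. If $s_k=1$, it aims at an ascent step from its previous strategy and learns from the change in its gradient.

\begin{theorem}\label{t3}
Under Assumption \ref{as}, let $\alpha>0$ satisfy
\[
H_i(\alpha)\le\frac1{2500\,\kappa}\qquad\text{for every type.}
\]
Then the local rule \eqref{rule2} achieves the rate $\alpha$ in $\mathcal G$. Moreover, for each game and initial state, $\sup_{t\ge0}e^{\alpha t}\|y(t)-y^*\|<\infty$ almost surely.
\end{theorem}

\begin{proof}
The hypothesis gives $e^{2H_i(\alpha)}-1<\varepsilon$, so the rule is well defined. By \eqref{H}, it also gives $\rho^{-2}\le16/15$. Note that $\gamma\varepsilon/\tau=1/25$.

Fix $k\ge1$ and condition on $s_1,\dots,s_{k-1}$. This fixes $\xi_{i,k}$, $g=g_{k-1}$ and $p=p_k=\col(p_{1,k},\dots,p_{N,k})$. Let $\E_k$ denote the average over $s=s_k$. Let $w$ and $w^-$ be the vectors with entries $c_i^T\xi_{i,k}$ and $b_i^T\xi_{i,k}$, and put $e=g_k-sg$. There are three steps.

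1) Comparison of the two outcomes: The two possible values of $\tilde y_k$ are
\[
\tilde y^0=w-\tau g,\qquad\tilde y^1=w+p+\tau g.
\]
Let $g^0$ and $g^1$ be the pseudo-gradients at these profiles. Strong monotonicity between the first profile and the NE gives
\[
w^Tg^0\ge\mu\|w-\tau g\|^2+\tau g^Tg^0.
\]
By \eqref{prev}, $\tilde y^1-\tilde y_{k-1}=w-w^-+\tau g$. Monotonicity between the second profile and the previous one gives
\[
(w-w^-)^T(g^1-g)\ge\tau\|g\|^2-\tau g^Tg^1.
\]
The unknown vector $w$ cancels in $\tilde y^1-\tilde y^0$, so $\|g^1-g^0\|\le\theta\|p+2\tau g\|$. Adding the two inequalities yields
\begin{equation}\label{key}
2\E_k\big[(w-sw^-)^Te\big]\ge\mu\|w-\tau g\|^2+\tau\|g\|^2-\tau\theta\|g\|\big(\|p\|+2\tau\|g\|\big).
\end{equation}
We will also use
\begin{equation}\label{I}
\mathcal I:=\E_k\big[(1+s)^2\|e\|^2\big]=\tfrac12\|g^0\|^2+2\|g^1-g\|^2\le8\E_k\|g_k\|^2+4\|g\|^2.
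\end{equation}

2) Estimation errors and offsets: Define
\[
U_k=\frac1{\gamma\tau}\sum_i\xi_{i,k}^TW_i\xi_{i,k},\qquad\bar p_k=p_k/\tau.
\]
For $a_i=c_i-sb_i$, \eqref{W} gives $a_i^T\bar W_i^{-1}a_i\le(1+s)^2\varepsilon$ and $|c_i^T\bar W_i^{-1}a_i|\le(1+s)\varepsilon$. By \eqref{disc} and \eqref{W},
\begin{align*}
\gamma\tau\rho^{-2}U_{k+1}&\le\sum_i(\xi_{i,k}-d_{i,k})^T\bar W_i(\xi_{i,k}-d_{i,k})\\
&\le\gamma\tau U_k+\|w\|^2-2\gamma(w-sw^-)^Te+\gamma^2\varepsilon(1+s)^2\|e\|^2.
\end{align*}
Take $\E_k$, and apply \eqref{key} and $\|w\|^2\le2\|w-\tau g\|^2+2\tau^2\|g\|^2$. Since $\gamma\mu=2$ and $\tau\mu\le\tau\theta=1/20$,
\begin{align}
\rho^{-2}\E_kU_{k+1}&\le U_k-\tfrac{17}{20}\|g\|^2+\tfrac1{20}\|g\|\|\bar p_k\|+\tfrac1{25}\mathcal I\notag\\
&\le U_k-\tfrac45\|g\|^2+\tfrac1{80}\|\bar p_k\|^2+\tfrac1{25}\mathcal I.\label{U}
\end{align}
Next, \eqref{rule2} gives $\|\bar p_{k+1}\|\le\|r_k/\tau\|+(1+s)\|e\|/25$ and
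\[
\E_k\|r_k/\tau\|^2=\tfrac12\|\bar p_k+g\|^2+\tfrac12\|g\|^2\le\tfrac58\|\bar p_k\|^2+3\|g\|^2.
\]
Using $(a+a')^2\le\frac65a^2+6a'^2$ and $\rho^{-2}\le16/15$, we obtain
\begin{equation}\label{P}
\rho^{-2}\E_k\|\bar p_{k+1}\|^2\le\tfrac45\|\bar p_k\|^2+4\|g\|^2+\tfrac7{625}\mathcal I.
\end{equation}

3) Lyapunov function: Let $V_k=U_k+\|\bar p_k\|^2/16$. Adding $1/16$ of \eqref{P} to \eqref{U}, and then using \eqref{I}, gives
\[
\rho^{-2}\E_kV_{k+1}\le V_k-\tfrac{11}{20}\|g\|^2+\tfrac1{24}\mathcal I\le V_k-\tfrac13\|g_{k-1}\|^2+\tfrac13\E_k\|g_k\|^2.
\]
Since $\rho\le1$, the function $\mathcal L_k=V_k-\frac13\|g_{k-1}\|^2$ satisfies
\[
\E_k\mathcal L_{k+1}\le\rho^2\mathcal L_k.
\]
By \eqref{W}, $\|w^-\|^2\le\varepsilon\gamma\tau U_k=\tau^2U_k/25$. Hence \eqref{prev} and the Lipschitz bound give
\[
\|g_{k-1}\|^2\le\theta^2\|w^-+p\|^2\le\tfrac1{200}\big(\tfrac1{25}U_k+\|\bar p_k\|^2\big)\le V_k,
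\]
so $\frac23V_k\le\mathcal L_k\le V_k$. Thus $\rho^{-2k}\mathcal L_k$ is a nonnegative supermartingale. It is almost surely bounded, and $\E V_k\le\frac32\rho^{2(k-1)}U_1$.

Finally, $U_1$ is at most a constant times $\sum_i\|\zeta_i(0)\|^2$. The stacked quantity $\|\xi_k\|^2+\|d_k\|^2+\|r_k\|^2+\|r_{k+1}\|^2$ is at most a constant times $V_k+V_{k+1}$ for $k\ge1$, and a constant times $V_1$ for $k=0$. These constants do not depend on $N$ or on the game. Lemma \ref{lred} completes the proof.
\end{proof}

\begin{remark}
The term $\tau\|g\|^2$ in \eqref{key} plays the same role as in the extragradient and optimistic methods \cite{Korpelevich,Popov}. Those methods obtain it by comparing two visited points that are close. Here the comparison is between the visited point and the point that the other value of the bit would have produced. The unknown state and disturbances are the same at both points. This is why the condition in Theorem \ref{t3} involves an agent only through its entropy. The bits can be agreed on in advance, so no communication is needed during play.
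\end{remark}

\subsection{Comparison with Time-Invariant Rules}

Call a decentralized deterministic rule \emph{LTI} if the forced response of $y_i(kh)$ is $-G_i(z)g_i$, where $G_i$ is real, rational, strictly proper, and the same for agents of the same type. The controllers may be designed jointly for the network.

\begin{theorem}\label{t4}
Let Assumption \ref{as} hold and let $\alpha>0$.

1) If $H_i(\alpha)<\frac12\ln\frac{\kappa^2}{\kappa^2-1}$ for every type, then a local LTI rule achieves $\alpha$ in $\mathcal G$.

2) Suppose that type $1$ has $H_1(0)>\ln\frac{\kappa^2+1}{\kappa^2-1}$. Then there is a finite network in which no LTI rule satisfies \eqref{goal} in $\mathcal G_q$, for any $K$. It consists of two agents of type $1$ and of single integrators, each with one sinusoidal input disturbance.
\end{theorem}

\begin{proof}
1) Apply Lemma \ref{lW} with $\varepsilon=1/(\kappa^2-1)$, so that $c_i^T\bar W_i^{-1}c_i\le\kappa^{-2}$. Take $r_{i,k}=0$ and $d_{i,k}=\bar W_i^{-1}c_ig_{i,k}/\mu$. Then $V_k=\sum_i\xi_{i,k}^TW_i\xi_{i,k}$ satisfies
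\[
\rho^{-2}V_{k+1}\le V_k+\|\tilde y_k\|^2-\tfrac2\mu g_k^T\tilde y_k+\theta^{-2}\|g_k\|^2\le V_k,
\]
and Lemma \ref{lred} applies.

2) Let $\omega_1,\omega_2,\dots$ be distinct and dense in $(0,\pi/h)$. Let network $m$ contain two agents of type $1$ and, for each $l\le m$, two integrators disturbed at frequency $\omega_l$. Suppose that each of these networks has an LTI rule satisfying \eqref{goal}.

Identify the outputs of two agents of the same type with one complex number. Every complex $M$ with $M+M^*\ge2\mu I$ and $\|M\|\le\theta$ then defines a game in $\mathcal G_q$. Pairs not under discussion are decoupled by giving them the entry $\mu$. The transforms satisfy $\tilde y=\Sigma w$, where $\Sigma=(I+GM)^{-1}$, $G=\blk\{G_i\}$, and $w$ is the free response. By observability, $w$ can equal $z/\det(zI-\Phi_i)$ in coordinate $i$ and zero elsewhere. So \eqref{goal} implies that $\Sigma$ is analytic on $\{|z|>\rho\}$, and that its $i$th column vanishes at the eigenvalues of $\Phi_i$ there, with multiplicity.

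Let $\eta_m=-1/G_1$. A scalar game $M=\lambda\in\Lambda$ on the first pair gives $\Sigma=\eta_m/(\eta_m-\lambda)$. Hence, on $\{|z|>\rho\}$, the function $\eta_m$ omits $\Lambda$ and vanishes at the eigenvalues of $\Phi_1$. Also $\eta_m(\infty)=\infty$.

Let $\mathbb D$ be the open disc with diameter $(\mu,\theta^2/\mu)$, and let $z_l=e^{j\omega_lh}$. We claim that $\lambda=\eta_m(z_l)\notin\mathbb D$ for $l\le m$. Otherwise $\re\lambda\ge\mu$ and $|\lambda|^2\le(\theta^2/\mu)\re\lambda$. Choose $v=\col(1,v_2)$ with $\|v\|^2=\re\lambda/\mu$, and put $v'=\col(\lambda,0)-\mu v$. Since $\re v^*v'=0$, there is a skew-Hermitian matrix $F$ with $Fv=v'$ and $\|F\|=\|v'\|/\|v\|$, namely an imaginary multiple of a reflection. The matrix $M=\mu I+F$ has norm $|\lambda|/\|v\|\le\theta$ and satisfies $Mv=\col(\lambda,0)$. Use it as the game between the first pair and the pair with frequency $\omega_l$. Then
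\[
v=\Sigma(z)\col\big(1+\lambda G_1(z),\,v_2\big).
\]
At $z_l$, both $1+\lambda G_1$ and the second column of $\Sigma$ vanish. This gives $v=0$, a contradiction, and proves the claim.

By Montel's theorem, a subsequence of $(\eta_m)$ converges to a meromorphic function $\eta$ on $\{|z|>\rho\}$. The limit keeps the prescribed zeros, including $z=1$, and $\eta(\infty)=\infty$. It is therefore nonconstant, and it omits $\Lambda$ by Hurwitz's theorem. By the claim, density and conjugate symmetry, it omits $\mathbb D$ on the unit circle. The number of solutions of $\eta(z)=\lambda$ in $\{|z|>1\}$ is thus constant for $\lambda\in\mathbb D$. It is zero, since $\mathbb D$ meets $\Lambda$.

Let $c_0$ be the center of $\mathbb D$. Its radius is $q_0c_0$, where $q_0=(\kappa^2-1)/(\kappa^2+1)$. On $\{|z|>1\}$, the function $f=q_0c_0/(c_0-\eta)$ is analytic and bounded by one, and so is $(q_0-f)/(1-q_0f)$. The latter equals $q_0$ at $\infty$ and vanishes at the eigenvalues of $\Phi_1$ in this region. Dividing by their Blaschke product gives $q_0\le e^{-H_1(0)}$, which contradicts the hypothesis.
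\end{proof}

\begin{remark}
The integrators in part 2) have entropy $3\alpha h$. For $\kappa\ge5001$, take a type with $\ln\frac{\kappa^2+1}{\kappa^2-1}<H_1(0)<\frac1{2500\kappa}$ and a small $\alpha>0$. Rule \eqref{rule2} then succeeds in every nonlinear game of $\mathcal G$, on a network where each LTI rule fails in some quadratic game. The obstruction comes from the disturbances of the other agents. Rejecting them changes the gain seen by agent $1$ at their frequencies from at most $\theta$ to as much as $\theta^2/\mu$.
\end{remark}

\section{Examples}

The following two examples are evaluated directly from the theorems.

\subsection{Network of Double-Integrator Agents}

Consider double integrators, as in \cite{Cai}, each with an input disturbance containing $d$ distinct positive frequencies. Let $h$ satisfy Assumption \ref{as}. Each agent has $2d+2$ modes, all on the imaginary axis, so $H_i(\alpha)=(2d+2)\alpha h$. If all agents have the same type, the supremum of the achievable rates in quadratic games is exactly
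\[
\frac{\mathcal C(\kappa)}{(2d+2)h}.
\]
If the frequencies differ between agents and the game is nonlinear, this remains an upper bound. Rule \eqref{rule2} achieves $1/(2500\kappa(2d+2)h)$, with each agent knowing only its own frequencies. For $\kappa\ge2$, the optimal time constant is therefore of order $\kappa(d+1)h$.

\subsection{Unstable Nonminimum-Phase Agents}

Let each agent be a minimal realization of $(s-1)/((s-2)(s+3))$, without disturbance, and let $\kappa=10$. Then $H(0)=2h$, and \eqref{cap} gives $\mathcal C(10)\approx0.0795$. Some positive rate is achievable in quadratic games if and only if $h<\mathcal C(10)/2\approx0.04$. The zero at $s=1$ does not affect the threshold.

\section{Conclusion}

NE seeking with disturbance rejection was studied for linear agents that measure only sampled gradients. For error bounds uniform in the number of agents, the required sampling rate is governed by the entropy of each agent and the capacity of the game class. The threshold was determined exactly for identical agents in quadratic games. For heterogeneous agents in nonlinear games with $\kappa\ge2$, it was determined up to an absolute factor, using a local rule with shared random bits.

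Some questions remain open.
1) The constant in Theorem \ref{t3} is far from that in Theorem \ref{t1}, and the exact threshold for nonlinear games is unknown.
2) Theorem \ref{t4} does not decide whether a deterministic time-varying or nonlinear rule can replace the shared bits.
3) The inner loop may use large inputs when $h$ is small. Input constraints, measurement noise and gradients estimated over a communication graph are not covered.

\end{document}
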